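\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ty}{\mathcal{T}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tf}{\theta_{\mathrm f}}
\newcommand{\ts}{\theta_{\mathrm s}}
\newcommand{\Lf}{\mathcal{L}^{\mathrm f}}
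\newcommand{\Ls}{\mathcal{L}^{\mathrm s}}

\title{Geometric ergodicity of Rao and Teh's algorithm with unknown
intensities, and its failure for CTBNs with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian inference for a hidden Markov jump process or a continuous time
Bayesian network (CTBN), Rao and Teh's update of the trajectory is alternated
with a conjugate update of the intensities. Miasojedow and Niemiro proved
geometric ergodicity for known intensities and left the full algorithm open.
We show that its behaviour depends on the graph. If the hidden nodes form an
acyclic graph, in particular for a single Markov jump process, the algorithm
is geometrically ergodic. For positive likelihoods, a feedback loop of hidden
nodes with at least three states destroys geometric ergodicity. This happens
for all values of the prior parameters if the loop has length two, and for
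all sufficiently vague priors otherwise. On every graph the chain mixes at
least at a stretched exponential rate, so the central limit theorem holds.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov jump process (MJP) is the basic model of a system that changes its
state at random moments. A system with many components is conveniently
specified as a continuous time Bayesian network (CTBN), in which the
intensities of each component depend on the current states of its parents in
a directed graph \citep{Sch,Nod1}. The graph may contain cycles, and the
ability to describe feedback is one of the main attractions of the model.

Trajectories are seldom observed completely. The algorithm of \citet{RT}
samples a hidden trajectory by adding virtual jumps and then resampling the
states. As a rule the intensities are unknown too, and often they are the
object of inference. They are then given conjugate priors, and each update of
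the trajectory is followed by a draw of the intensities from their full
conditional distribution; see \citet{BS}, \citet{FS} and
\citet[Section 3.4]{RT}.

\citet{MN16,MN17} proved that Rao and Teh's algorithm is geometrically
ergodic, for MJPs and for CTBNs on arbitrary graphs, when the intensities are
known. They expected this to be the key to the algorithms with unknown
parameters, which they did not treat. The difficulty is that the intensities
range over an unbounded set, on which the fixed-parameter bounds degenerate.
The closest later result is due to \citet{ZR}. They designed a different,
Metropolis--Hastings algorithm for a single MJP and gave conditions under
which it inherits geometric ergodicity from an ideal marginal sampler. We
know of no earlier rate of convergence for the conjugate Gibbs sampler
itself, even for a single MJP.

In this paper we prove three theorems about that sampler.
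\begin{itemize}
\item It is geometrically ergodic whenever the hidden nodes form an acyclic
graph (Theorem~\ref{th:acyclic}). This covers a single MJP observed at
discrete times, exactly or with arbitrary noise.
\item It is \emph{not} geometrically ergodic if the likelihood is positive and
two hidden nodes with at least three states influence each other. The same
holds for longer cycles when the prior is vague relative to the observation
window (Theorem~\ref{th:cycle}). This includes models to which the theorem of
\citet{MN17} applies at every fixed value of the parameter. The failure is
not caused by virtual jumps, since it persists for exact node updates.
\item On every graph the mixing coefficients decay at least at a stretched
exponential rate, and the central limit theorem holds
(Theorem~\ref{th:all}). In the situation of Theorem~\ref{th:cycle} there is
also a lower bound of stretched exponential form.
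\end{itemize}
Thus for vague priors, positive likelihoods and nodes with at least three
states, geometric ergodicity is equivalent to the absence of hidden feedback.

We work with Dirichlet forms. The passage from a drift and a small set to a
Poincar\'e inequality follows the pattern of \citet{BBCG}, and
Theorem~\ref{th:all} rests on a weak Poincar\'e inequality \citep{RW,ALPW}.
The counterexample uses a variant of the token ring of \citet{Dij}, together
with exponential tilting and Doob's transform, for which see \citet{CT}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:alg} the
algorithm. Sections~\ref{sec:acyclic}, \ref{sec:cycle} and~\ref{sec:all}
treat acyclic networks, networks with feedback and arbitrary networks. The
letters $c$ and $C$ denote positive constants, which may change from line to
line and may depend on the model, the data and the tuning constant $\kappa$.

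\section{Hidden CTBNs with unknown intensities}\label{sec:model}

Consider a finite directed graph without self-loops. A node $w$ has parents
$\pa(w)$, children $\ch(w)$ and a finite state space $\St_w$ with
$|\St_w|\ge2$. While its parents are in configuration $v$, it jumps from $s$
to $s'\ne s$ with intensity $Q_w(v;s,s')$. Put
$Q_w(v;s)=\sum_{s'\neq s}Q_w(v;s,s')$. A network with one node is an ordinary
MJP.

We call $e=(w,v,s,s')$ a \emph{type} and write $\theta_e=Q_w(v;s,s')$. The set
of all types is $\Ty$ and the set of types at $w$ is $\Ty_w$. Type $e$ is
\emph{active} when $(X_{\pa(w)},X_w)=(v,s)$. For a trajectory $X$ on
$[0,\tau]$, let $N_e$ be the number of jumps of type $e$, let $\tau_e$ be the
total time during which $e$ is active, and let $N_w=\sum_{e\in\Ty_w}N_e$. The
density of $X$ is
\[
 p(X|\theta)=\nu(X(0))\prod_{e\in\Ty}\theta_e^{N_e}\exp(-\theta_e\tau_e),
\]
where $\nu>0$ is a known initial distribution.

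A priori the $\theta_e$ are independent $\mathrm{Gamma}(\alpha_e,\beta)$
variables with shapes $\alpha_e>0$ and rate $\beta>0$. This is the
Gamma--Dirichlet prior of \citet{RT} in the case where the shape of each
leaving rate is the sum of the corresponding Dirichlet parameters.

The evidence has two parts, either of which may be absent. Some nodes are
observed on the whole of $[0,\tau]$. The other nodes are hidden; they form a
set $\W$ of size $d\ge1$. From now on $X$ stands for the hidden trajectories,
the observed ones being fixed. In addition there are observations at times
$0=t_0<\dots<t_k=\tau$, with likelihood
\[
 L(X)=\prod_{j=0}^kL_j(X(t_j)).
\]
We assume that each set $\{L_j>0\}$ is a nonempty product of subsets of the
spaces $\St_w$, $w\in\W$. This allows exact observations of any nodes, and
for $d=1$ it is no restriction. The evidence is called \emph{positive} if all
$L_j$ are strictly positive. The CTBN theorem of \citet{MN17} concerns
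$L\equiv1$.

Let $\pi$ be the posterior distribution of $(\theta,X)$ and $\Pi$ that of $X$.
It lives on the set $D=\{L>0\}$. Given $X$, the intensities are independent
and
\begin{equation}\label{eq:conj}
 \theta_e\,|\,X\sim\mathrm{Gamma}(\alpha_e+N_e,\ \beta+\tau_e).
\end{equation}
In particular, whatever $X$ is, $\theta_e$ is stochastically larger than a
$\mathrm{Gamma}(\alpha_e,\beta+\tau)$ variable.

\section{Rao and Teh's algorithm within a Gibbs sampler}\label{sec:alg}

Fix $\kappa>1$; Rao and Teh recommend $\kappa=2$. Put $\eta=1-1/\kappa$ and
$R_w=\kappa\max_{v,s}Q_w(v;s)$. One step of the algorithm, from $X_{m-1}=X$ to
$X_m$, consists of three stages.
\begin{itemize}
\item[(P)] Draw $\theta=\theta_m$ from \eqref{eq:conj}. Choose $w\in\W$
uniformly at random.
\item[(V)] Draw a Poisson process $V$ of virtual jumps with intensity
$R_w-Q_w(X_{\pa(w)}(t);X_w(t))$. Let $T_w$ be the union of $V$ and the set of
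jump times of $X_w$.
\item[(S)] Draw a new $X_w$ from its conditional distribution given
$(\theta,X_{-w},T_w)$.
\end{itemize}
In stage (S) the trajectory $X_w$ is determined by its skeleton, that is, by
its states $S_0,S_1,\dots$ at time $0$ and at the points $u_1<u_2<\cdots$ of
$T_w$. The skeleton is sampled by forward filtering and backward sampling,
with probability proportional to
\begin{equation}\label{eq:skel}
 g(X)\prod_{i}P(u_i;S_{i-1},S_i),\qquad
 g(X)=\nu(X(0))L(X)\prod_{u\in\ch(w)}\prod_{e\in\Ty_u}
 \theta_e^{N_e}\exp(-\theta_e\tau_e).
\end{equation}
Here $P(t;\cdot,\cdot)$ is the stochastic matrix with off-diagonal entries
$Q_w(X_{\pa(w)}(t);s,s')/R_w$. Its diagonal entries are at least $\eta$.

Let $A$ be the transition kernel of $(X_m)$. On $L^2(\pi)$, the draw of
$\theta$ acts as the projection $Gf=\Ex(f|X)$, and stages (V) and (S) act as
\[
 K_wf=\Ex\big(\Ex(f|\theta,X_{-w},T_w)\,\big|\,\theta,X\big).
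\]
Hence $A=d^{-1}\sum_wGK_wG$ is self-adjoint on $L^2(\Pi)$ and $0\le A\le I$.
Its Dirichlet form is
\[
 \Dir(f)=\langle f,(I-A)f\rangle=\frac1d\sum_{w\in\W}\Dir_w(f),\qquad
 \Dir_w(f)=\Ex\Var(f(X)|\theta,X_{-w},T_w).
\]

As in \citet{RR04}, the chain is \emph{geometrically ergodic} if there are
$\gamma<1$ and a finite function $B$ such that
$\|A^m(X,\cdot)-\Pi\|_{\rm tv}\le B(X)\gamma^m$ for all $m$ and $\Pi$-almost
every $X$. The pairs $(\theta_m,X_m)$ then converge geometrically as well. We
shall see in Proposition~\ref{pr:small} that the chain is irreducible and
aperiodic. For such reversible chains, geometric ergodicity is equivalent to
an $L^2$ spectral gap \citep{RR97,RTw}. As $A\ge0$, this means that
\begin{equation}\label{eq:gap}
 \Var_\Pi f\le C\,\Dir(f)\quad\text{for all }f\in L^2(\Pi).
\end{equation}
It suffices to verify \eqref{eq:gap} for bounded $f$. Slower convergence is
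measured by the strong mixing coefficient of the stationary chain,
\[
 \mix(m)=\sup_{B,B'}|\Pb(X_0\in B,X_m\in B')-\Pi(B)\Pi(B')|.
\]

\section{Acyclic networks}\label{sec:acyclic}

\begin{theorem}\label{th:acyclic}
Assume that the subgraph induced on $\W$ has no directed cycle. Then the chain
$(X_m)$ is geometrically ergodic, for all $\alpha_e,\beta>0$, all $\kappa>1$
and all evidence of the form described in Section~\ref{sec:model}.
\end{theorem}

We first record a lemma that will be used three times. It lets us work with
a drift that holds only with high probability.

\begin{lemma}\label{lem:order}
Let $K$ be a kernel reversible with respect to a probability $\mu$, with
Dirichlet form $\Dir_K$. Let $f$ be bounded.
\begin{itemize}
\item[(a)] Suppose that for a real function $\sigma$ and a set $B$,
\[
 K(x,\{\sigma<\sigma(x)\})\ge p\ \ (x\in B),\qquad
 K(x,B\cap\{\sigma>\sigma(x)\})\le q\ \ (\text{all }x).
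\]
Then $p\int_Bf^2\dd\mu\le2\Dir_K(f)+2q\int f^2\dd\mu$.
\item[(b)] Suppose that $K^r(x,\cdot)\ge b\,\Phi$ for $x\in B'$, where $\Phi$
is a probability. Then $\int_{B'}(f-\Phi f)^2\dd\mu\le(2r/b)\Dir_K(f)$.
\item[(c)] If both assumptions hold, with $q\le p/4$ and $B'=B^c$, then
$\Var_\mu f\le(4/p+4r/b)\Dir_K(f)$.
\end{itemize}
\end{lemma}

\begin{proof}
Integrate $f(x)^2\le2(f(x)-f(y))^2+2f(y)^2$ against the symmetric measure
$\mu(\dd x)K(x,\dd y)$ over $\{x\in B,\ \sigma(y)<\sigma(x)\}$. This gives
(a). For $x\in B'$ we have
$(f(x)-\Phi f)^2\le b^{-1}\int(f(x)-f(y))^2K^r(x,\dd y)$, and
$\Dir_{K^r}\le r\Dir_K$ by the spectral theorem. This gives (b). For (c),
apply both bounds to $f-\Phi f$ and add them.
\end{proof}

The number of jumps is not a convenient Lyapunov function when $\theta$
varies. We use instead the largest empirical intensity at a node,
\[
 \sigma_w(X)=\max_{e\in\Ty_w}\frac{N_e}{\beta+\tau_e},
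 \qquad\text{for which}\qquad N_w\le|\Ty_w|(\beta+\tau)\sigma_w .
\]

\begin{proposition}[Drift Condition]\label{pr:drift}
There exist $r\in\mathbb N$ and $\varrho<1$ such that, for every $w\in\W$ and
every $\bar n$, the kernel $K=GK_w^rG$ satisfies
\[
 \lim_{n\to\infty}\ \sup_X K(X,\{\sigma_w>\varrho n\})=0 .
\]
The supremum is over $X\in D$ with $\sigma_w(X)\le n$ and $N_u(X)\le\bar n$
for all $u\in\ch(w)$.
\end{proposition}

\begin{proof}
Choose $\delta>0$ and then $r$ so that
\[
 \varrho:=(1+\delta)^2\frac{\tau}{\beta+\tau}+\frac{2\delta}{\beta}<1,
 \qquad |\Ty|(\beta+\tau)\kappa^{-r}\le\frac\delta2 .
\]
The kernel $K$ draws $\theta$ once and then updates $X_w$ a total of $r$
times. Constants in this proof may depend on $\bar n$.

\emph{The intensities.} For $e\in\Ty_w$ the distribution \eqref{eq:conj} has
mean at most $n+C$ and variance at most $Cn$. For a type at a child of $w$ it
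is stochastically smaller than $\mathrm{Gamma}(\alpha_e+\bar n,\beta)$. So with
probability tending to one, uniformly in $X$,
\begin{equation}\label{eq:goodtheta}
 \frac1n\le\theta_e\le(1+\delta)n\quad(e\in\Ty_w),\qquad
 \frac1n\le\theta_e\le\log n\quad(e\in\Ty_u,\ u\in\ch(w)).
\end{equation}
Fix such a $\theta$, and let $n$ be large.

\emph{Removing the likelihood.} Let $K_w^0$ be the kernel obtained from $K_w$
by replacing $g$ with $1$ in \eqref{eq:skel}. We claim that
\begin{equation}\label{eq:poly}
 K_w(X,\cdot)\le n^CK^0_w(X,\cdot)
\end{equation}
for every current trajectory $X_w$ with $L(X)>0$. Given $T_w$, the density of
the new skeleton with respect to its law under $K_w^0$ is $g/\Ex^0(g|T_w)$.
By \eqref{eq:goodtheta}, $n^{-C}\le g\le n^C$ on $D$. It therefore suffices to
show that, under $K_w^0$ and given $T_w$, the new trajectory agrees with the
current one at $t_0,\dots,t_k$ with probability at least $n^{-C}$. The initial
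states agree with probability $1/|\St_w|$. If $(t_{j-1},t_j]$ contains no
point of $T_w$, both trajectories are constant on $[t_{j-1},t_j]$. Otherwise
it is enough that the last such point leads to the required state, which has
conditional probability at least $\min\{\eta,1/(nR_w)\}\ge n^{-C}$. This
proves \eqref{eq:poly}. As $K_w$ does not leave $D$, we also have
$K_w^r(X,\cdot)\le n^{Cr}(K^0_w)^r(X,\cdot)$.

\emph{The updates without likelihood.} Let $X^0=X_w,X^1,\dots,X^r$ be the
successive trajectories at $w$ under $K_w^0$. Each skeleton is now a Markov
chain run forward, so all $r$ trajectories can be generated together, forward
in $t$. Intensities below refer to their joint filtration.

Call the jump times of $X^0$ \emph{old}. An old time is a jump time of $X^r$
only if it is a jump time of each of $X^1,\dots,X^r$. Given the past, this has
probability at most $\kappa^{-r}$. The number of old jumps of $X^r$ is thus
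dominated by a binomial variable of mean at most $\delta n/2$, and it exceeds
$\delta n$ with probability at most $\exp(-cn)$.

Let $\lambda_i(t)$ be the intensity of the points of the $i$th set $T_w$ that
are not old, and put $q_i(t)=Q_w(X_{\pa(w)}(t);X^i(t-))$. Then
\[
 \lambda_1=R_w-q_0,\qquad
 \lambda_{i+1}=\lambda_i\,\frac{q_i}{R_w}+R_w-q_i ,
\]
so $\lambda_i\le R_w$ by induction. Hence the jumps of $X^r$ of type $e$ that
are not old have intensity at most $\theta_e\Ind(e\text{ is active})$. Their
number $N_e'$ therefore satisfies
$\Ex\exp\{zN_e'-({\rm e}^z-1)\theta_e\tau_e\}\le1$ for $z>0$, where $\tau_e$
refers to $X^r$. Taking $z$ with ${\rm e}^z-1\le(1+\delta)z$ gives
\begin{equation}\label{eq:mart}
 \Pb\big(N_e'>(1+\delta)\theta_e\tau_e+\delta n\big)\le\exp(-z\delta n).
\end{equation}
Outside an event of probability $C\exp(-cn)$ we thus have
$N_e\le(1+\delta)^2n\tau_e+2\delta n$ for all $e\in\Ty_w$, and so
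$\sigma_w\le\varrho n$. Since $n^{Cr}\exp(-cn)\to0$, the proposition follows.
\end{proof}

The next statement is a variant of the small set construction of
\citet{MN17}. It holds on every graph.

\begin{proposition}[Small Set Condition]\label{pr:small}
There is a probability $\Phi$ with the following property. For every $\bar n$
there is $b>0$ such that $A^d(X,\cdot)\ge b\,\Phi$ whenever $X\in D$ and
$\sum_{w\in\W}N_w(X)\le\bar n$. In particular, the chain is irreducible and
aperiodic.
\end{proposition}

\begin{proof}
Fix configurations $x^j$ with $L_j(x^j)>0$. Under $\Phi$, each hidden node $w$
starts in $x^0_w$ and, for $j=1,\dots,k$, moves to $x^j_w$ at an independent
uniform time in $(t_{j-1},t_j)$. Some of these moves may be virtual.

With probability $d^{-d}$ the first $d$ steps visit the hidden nodes in a
prescribed order. Suppose that the nodes visited so far have received
trajectories of the above form. There are then at most $\bar n+dk$ hidden
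jumps, so $\theta\in[1,2]^{\Ty}$ with probability bounded below. In that case
$V$ consists of exactly one point in each $(t_{j-1},t_j)$ with density at
least $(\eta R_w)^k\exp(-R_w\tau)\ge c$. The number of skeletons is bounded,
and their nonzero weights \eqref{eq:skel} lie in $[c,C]$. The skeleton that
makes the prescribed moves at the points of $V$, and no others, has nonzero
weight because the sets $\{L_j>0\}$ are products. Multiplying these bounds
over the $d$ steps proves the minorization.

Since $\Phi$ does not depend on $\bar n$, every $A^m(X,\cdot)$ with $m\ge d$
dominates a positive multiple of $\Phi$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:acyclic}]
List the hidden nodes as $w_1,\dots,w_d$, with children before their parents.
We choose thresholds $n_1,\dots,n_d$ one after another and put
\[
 B_i=\{\sigma_{w_j}\le n_j\text{ for }j<i,\ \ \sigma_{w_i}>n_i\}.
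\]
Once $n_1,\dots,n_{i-1}$ are chosen, there is $\bar n$, independent of $n_i$,
such that on $B_i$ every child of $w_i$ has at most $\bar n$ jumps. Choose
$n_i$ so that the supremum in Proposition~\ref{pr:drift} is at most
$q=1/(8d)$ for all $n\ge n_i$.

Lemma~\ref{lem:order}(a) then applies to $K=GK_{w_i}^rG$,
$\sigma=\sigma_{w_i}$ and $B=B_i$, with $p=1/2$. For its first assumption take
$n=\sigma(X)$. For the second take $n=\max\{n_i,\sigma(X)\}$, and note that
$K(X,B_i)=0$ if some child of $w_i$ has more than $\bar n$ jumps. As
$\Dir_K\le r\Dir_{w_i}$, we obtain
\[
 \int_{B_i}f^2\dd\Pi\le4r\Dir_{w_i}(f)+\frac1{2d}\int f^2\dd\Pi .
\]
Outside $\bigcup_iB_i$ the number of jumps is bounded, so
Proposition~\ref{pr:small} and Lemma~\ref{lem:order}(b) apply there. Adding
these estimates for $f-\Phi f$ gives
$\frac12\Var_\Pi f\le(4rd+2d/b)\Dir(f)$, which is \eqref{eq:gap}.
\end{proof}

\section{Networks with feedback}\label{sec:cycle}

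Let $\tau_*$ be the length of the longest open subinterval of $[0,\tau]$ in
which no observed node jumps. If all nodes are hidden, then $\tau_*=\tau$.

\begin{theorem}\label{th:cycle}
Assume that the evidence is positive and that there is a directed cycle of
hidden nodes, each with at least three states. If the cycle has length greater
than two, assume also that $\beta\le c_*\tau_*$, where $c_*>0$ is a constant
depending only on the graph and the state spaces. Then the chain $(X_m)$ is
not geometrically ergodic. Moreover, there is $\gamma_1<1$ such that
\[
 \mix(m)\ge\exp(-m^{\gamma_1})\quad\text{for all large }m .
\]
\end{theorem}

\begin{corollary}
Let the evidence be positive, let all hidden nodes have at least three states
and let $\beta\le c_*\tau_*$. Then the chain is geometrically ergodic if and
only if the subgraph induced on $\W$ is acyclic.
\end{corollary}

The idea of the proof is as follows. When a suitable set of intensities is of
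order $n$, a token travels around the cycle of order $n$ times. A single node
cannot drop a round without forcing improbable jumps, so node updates nearly
conserve the local speed of the token. If the token runs faster than its
intensities prescribe, by just the amount that offsets the shrinkage in
\eqref{eq:conj}, then the parameter update is nearly in equilibrium too. From
this picture we shall construct almost invariant functions.

We begin by removing the inessential part of the evidence. Let $\Ty_\W$ be the
set of types at hidden nodes. Let $\Pb_\theta$ be the law under which the
hidden nodes start from the uniform distribution and jump with intensities
$\theta_e$, $e\in\Ty_\W$, the observed trajectories being treated as given
functions of time. The \emph{reference model} $\pi^\circ$ is obtained by
drawing $(\theta_e)_{e\in\Ty_\W}$ from the prior and $X$ from $\Pb_\theta$,
and conditioning on $D$. Define $\Pi^\circ$ and $\Dir_w^\circ$ from
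$\pi^\circ$ as before. Formula \eqref{eq:conj} remains valid.

\begin{lemma}\label{lem:ref}
For any evidence, $c\,\Pi^\circ\le\Pi\le C\,\Pi^\circ$ and
$c\,\Dir^\circ_w\le\Dir_w\le C\,\Dir^\circ_w$.
\end{lemma}

\begin{proof}
The measure $\pi$ is proportional to $\pi^\circ$ multiplied by
\[
 \nu(X(0))L(X)\prod_{e\notin\Ty_\W}\theta_e^{\alpha_e+N_e-1}
 \exp\{-(\beta+\tau_e)\theta_e\}\,\dd\theta_e .
\]
The counts $N_e$ in this product are bounded, so its integral lies in $[c,C]$
for $X\in D$. This proves the first claim. The conditional law of $T_w$ is the
same in both models, and $\Dir_w(f)$ is the minimum of $\Ex(f-f_1)^2$ over
functions $f_1$ of $(\theta,X_{-w},T_w)$. For the upper bound, use only
functions $f_1$ that do not depend on $\theta_e$, $e\notin\Ty_\W$. For the
lower bound, restrict these coordinates to $[1,2]$, where the displayed
density is bounded below, and minimize for each of their values separately.
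\end{proof}

Until the end of the proof of Proposition~\ref{pr:test} we work in the
reference model. The evidence is positive, so the conditioning on $D$ is void.

\subsection{A token ring}

Take a shortest cycle of the kind assumed in Theorem~\ref{th:cycle} and number
its nodes $1\to2\to\dots\to\ell\to1$, with indices modulo $\ell$. By
minimality, the only parent of $i$ on the cycle is $i-1$. Identify three states
of each node of the cycle with $\Z_3$. Let $I=[a,b]$ be the second half of an
interval of length $\tau_*$ without observed jumps.

Let $\mathcal P$ be the set of those parents of $1,\dots,\ell$ that lie off the
cycle. The \emph{reference state} of a node in $\mathcal P$ is its state in
$(a,b)$ if the node is observed, and an arbitrary fixed state if it is hidden.
Hidden nodes outside the cycle and $\mathcal P$ are \emph{spectators}. By a
configuration we mean one of the hidden nodes, the observed nodes being as in
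$(a,b)$. It is \emph{regular} if $x_i\in\Z_3$ for all $i$ and all nodes of
$\mathcal P$ are in their reference states.

If $x_{i-1},x_i\in\Z_3$, define $\delta_i(x)\in\{-1,0,1\}$ by
\[
 \delta_i(x)\equiv x_{i-1}-x_i+\Ind(i=1)\pmod 3 .
\]
A jump $x_i\to x_i\pm1$ changes $(\delta_i,\delta_{i+1})$ by $(\mp1,\pm1)$
modulo $3$. Node $i$ \emph{holds a token} if $\delta_i=1$ and its parents in
$\mathcal P$ are in their reference states. The jump $x_i\to x_i+1$ of a node
holding a token is called \emph{fast}. There are $3\ell$ fast types; all other
types in $\Ty_\W$ are \emph{slow}. Write $\theta=(\tf,\ts)$ accordingly, and
let $|\ts|$ be the sum of the slow intensities. The \emph{fast dynamics} is the
process with $\ts=0$. It does not affect regularity.

Let $\Gamma$ be the set of regular configurations in which one $\delta_i$
equals $1$ and the others vanish. Up to the states of the spectators, $\Gamma$
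has $3\ell$ elements. The fast dynamics visits them cyclically, using each
fast type once per period. A configuration is \emph{dead} if it has no token,
and \emph{alive} if the fast dynamics can lead from it to $\Gamma$. Alive
configurations are regular. A configuration can be neither dead nor alive.

Let $\omega_i(x,y)=\pm1$ if $x\to y$ is a jump $x_i\to x_i\pm1$ within $\Z_3$,
and let $\omega_i=0$ for all other jumps. Let $W_i(t)$ be the sum of
$\omega_i$ over the jumps in $(a,t]$. Define
\[
 \varphi(t)=4\varepsilon\frac{(t-a)(b-t)}{(b-a)^2},\qquad
 H_i=\int_I\varphi\,\dd W_i ,
\]
where $\varepsilon>0$ is determined by the balance equation
\begin{equation}\label{eq:balance}
 \int_I\big({\rm e}^{\varphi(t)/\ell}-1\big)\dd t=3\ell\beta .
\end{equation}
Since $\int_I\varphi=\varepsilon\tau_*/3$, we have
$\varepsilon\le9\ell^2\beta/\tau_*$. Note that $H_i$ depends only on the
trajectory of node $i$.

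\begin{lemma}\label{lem:ring}
\begin{itemize}
\item[(a)] From any configuration, the fast dynamics almost surely reaches
$\Gamma$ or a dead configuration. If $\ell=2$, a configuration outside
$\Gamma$ is dead or becomes dead after one fast jump.
\item[(b)] Let $e$ be a slow type at a node of the cycle, active somewhere on
$\Gamma$. If $\ell\ge3$, then $e$ leads from some $x\in\Gamma$ to a
configuration from which the fast dynamics can reach a dead one. If $\ell=2$, a
jump of type $e$ from $\Gamma$ either leaves $\Gamma$ or reverses a fast jump.
\item[(c)] Let $\G$ be the event that $X(a)\in\Gamma$ and that, during $I$, the
process stays alive and makes no slow jump from a configuration outside
$\Gamma$. On $\G$,
\[
 H_1-H_2=-\int_I\varphi'(t)\,\delta_2(X(t))\,\dd t .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) A fast jump at $i$ either passes the token to $i+1$ or reduces the number
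of tokens. Keep moving one token. If it passes through all the other $\ell-1$
nodes, the configuration was in $\Gamma$. Otherwise the number of tokens drops.
By induction, $\Gamma$ or a dead configuration is accessible from everywhere,
and both sets are closed under the fast dynamics. If $\ell=2$ there is at most
one token, because $\delta_1+\delta_2\equiv1$.

(b) Let $\Gamma'$ consist of the regular configurations in which two of the
$\delta_i$ equal $1$, one equals $-1$ and the others vanish. A jump to a state
outside $\Z_3$ destroys regularity, and then by (a) the fast dynamics ends in
a dead configuration. The remaining slow jumps of node $i$ from $\Gamma$ are
these:
\[
\begin{array}{c|c|c|l}
 \text{step}&(\delta_i,\delta_{i+1})\text{ before}&
 (\delta_i,\delta_{i+1})\text{ after}&\text{result}\\ \hline
 -1&(1,0)&(-1,-1)&\text{dead}\\
 +1&(0,1)&(-1,-1)&\text{dead}\\
 +1&(0,0)&(-1,1)&\text{in }\Gamma'\\
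 -1&(0,1)&(1,0)&\text{in }\Gamma,\text{ a reversed fast jump}\\
 -1&(0,0)&(1,-1)&\text{in }\Gamma'
\end{array}
\]
For $\ell=2$ the pair $(0,0)$ does not occur, and the claim follows. Let
$\ell\ge3$. The first row deals with the types with $\delta_i=1$. A type with
$\delta_i=0$ stays active while the token visits all the nodes other than $i$.
For the step $+1$, take the token at $i+1$. For the step $-1$, take it at
$i-1$. This gives $(\delta_{i-1},\delta_i,\delta_{i+1})=(1,1,-1)$, and a fast
jump at $i-1$ then leads to a dead configuration.

(c) A fast jump at $i$ from $\Gamma'$ leads to $\Gamma$, to $\Gamma'$ or to a
dead configuration, according as $\delta_{i+1}$ is $-1$, $0$ or $1$. Together
with the table, this shows that on $\G$ the process stays in
$\Gamma\cup\Gamma'$, and that every jump on the cycle changes
$(\delta_i,\delta_{i+1})$ by $(\mp1,\pm1)$ in the integers, without reduction
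modulo $3$. Hence $W_1(t)-W_2(t)=\delta_2(X(t))-\delta_2(X(a))$. Integrate by
parts, using $\varphi(a)=\varphi(b)=0$.
\end{proof}

\subsection{The tilted process}

In this subsection $n$ is large, $M\ge1$, and
\begin{equation}\label{eq:range}
 \tf/n\in[1/2,3/2]^{3\ell},\qquad|\ts|\le M .
\end{equation}
Constants do not depend on $n$, $M$ or $\theta$. For $z\ge0$ put
\[
 \Lf_zh(x)=\sum_{e}\theta_e\big({\rm e}^{z\omega_1(x,y)}h(y)-h(x)\big),
\]
where the sum is over the fast types $e$ active at $x$, and $y$ is the result
of the jump. Define $\Ls_z$ in the same way with the slow types. Let
$\lambda=\lambda(\tf,z)\ge0$ solve
\begin{equation}\label{eq:lambda}
 \prod_{e\text{ fast}}\Big(1+\frac{\lambda}{\theta_e}\Big)={\rm e}^{3z}.
\end{equation}
Node $1$ jumps three times per period. So there is a positive function $h_z$
on $\Gamma$, independent of the spectators and equal to $1$ at a fixed point,
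such that
\begin{equation}\label{eq:eigen}
 (\theta_e+\lambda)h_z(x)=\theta_e{\rm e}^{z\omega_1(x,y)}h_z(y)
\end{equation}
for each fast jump $x\to y$ in $\Gamma$. Put $h_z^\dagger=0$ on $\Gamma$. On
dead configurations put $h_z=0$ and $h_z^\dagger=1$. On the remaining
configurations define both functions by the equations
\begin{equation}\label{eq:harm}
 \Lf_zh_z=\lambda h_z,\qquad\Lf_zh^\dagger_z=0,
\end{equation}
which then hold everywhere.

At $z=0$ the solutions are the probabilities that the fast dynamics ends in
$\Gamma$ and in a dead configuration, respectively. In general they are given
by Neumann series with nonnegative terms. By Lemma~\ref{lem:ring}(a), these
series converge uniformly for $z\in[0,\varepsilon_0]$, where
$\varepsilon_0>0$ depends only on the graph and the state spaces. For
$\ell=2$ they terminate, and we take $\varepsilon_0=\varepsilon$. For
$\ell\ge3$ we shall decrease $\varepsilon_0$ once more below, and we put
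$c_*=\varepsilon_0/(9\ell^2)$. In both cases $0\le\varphi\le\varepsilon_0$.

The functions $h_z$ and $h_z^\dagger$ are smooth functions of $(\tf/n,z)$ on a
compact set. The first is positive exactly on the alive configurations, and
$h_z+h_z^\dagger$ is positive everywhere. All these positive values therefore
lie in $[c,C]$, and the derivatives in $z$ are bounded. From now on
$z=\varphi(t)$ is understood. Put
\[
 \Lambda_t=\int_a^t\lambda(\tf,\varphi(s))\dd s,\qquad
 \Lambda=\Lambda(\tf)=\Lambda_b,\qquad
 U_t=\exp\Big(\int_a^t\varphi\,\dd W_1-\Lambda_t\Big).
\]
Let $\Ex_x$ denote expectation under $\Pb_\theta$ given $X(a)=x$.

\begin{lemma}\label{lem:alive}
For every $x$ we have $\Ex_xU_b\le{\rm e}^{CM}$ and
\[
 \Ex_x(U_b;\ X(t)\text{ is not alive for some }t\in I)\le{\rm e}^{CM}n^{-1/2}.
\]
\end{lemma}

\begin{proof}
For a function $\psi(t,x)$ that is smooth in $t$,
\[
 \frac{\dd}{\dd t}\Ex_x[U_t\psi(t,X(t))]
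 =\Ex_x\big[U_t(\partial_t+\Lf+\Ls-\lambda)\psi(t,X(t))\big].
\]
Let $J_t$ indicate that the process was not alive at some time in $[a,t]$. Put
\[
 u=\Ex_x[U_t(h+h^\dagger)],\qquad u^\dagger=\Ex_x[U_th^\dagger],\qquad
 u^*=\Ex_x[U_tJ_th],
\]
with $h$ and $h^\dagger$ evaluated at $X(t)$. Applied to $h$ or $h^\dagger$,
the operator $\partial_t+\Ls$ gives at most $CM(h+h^\dagger)$. When $J_t$
switches to $1$ we have $h=0$, so the switch contributes nothing to $u^*$.
Hence \eqref{eq:harm} yields
\[
 u'\le CMu,\qquad(u^\dagger)'\le-\lambda u^\dagger+CMu,\qquad
 (u^*)'\le CM(u^*+u^\dagger),
\]
with $u^*(a)=0$. The first inequality gives $u\le{\rm e}^{CM}$. By
\eqref{eq:lambda}, $\lambda\ge cn\varphi$, so
$\Lambda_t-\Lambda_s\ge cn(t-s)^2$ for $s\le t$. The second inequality then
gives
\[
 u^\dagger(t)\le C\exp\{-cn(t-a)^2\}+{\rm e}^{CM}n^{-1/2},
\]
and the third gives
$u^*(b)\le{\rm e}^{CM}\int_Iu^\dagger\le{\rm e}^{CM}n^{-1/2}$. Finally,
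$\Ex_x[U_bJ_b]\le C(u^\dagger(b)+u^*(b))$.
\end{proof}

\begin{proposition}\label{pr:tilt}
Under \eqref{eq:range},
\begin{align}
 \Ex_\theta\,{\rm e}^{H_1}
 &\le\big(C+{\rm e}^{CM}n^{-1/2}\big){\rm e}^{\Lambda},\label{eq:upper}\\
 \Ex_\theta\big({\rm e}^{H_1/2}-{\rm e}^{H_2/2}\big)^2
 &\le{\rm e}^{CM}n^{-1/2}\,{\rm e}^{\Lambda}.\label{eq:close}
\end{align}
If $|\ts|\le1$, then also $\Ex_\theta\,{\rm e}^{H_1}\ge c\,{\rm e}^\Lambda$.
\end{proposition}

\begin{proof}
\emph{Change of measure.} For $x\in\Gamma$, let $\tilde\Pb_x$ be the law on
$I$ of the process on alive configurations which starts at $x$ and in which a
jump $x'\to y$ of type $e$ has intensity
$\theta_e{\rm e}^{\varphi\omega_1(x',y)}h(y)/h(x')$. Its total jump rate
exceeds the original one by $\lambda+\Upsilon$, where
\[
 \Upsilon=\frac{\Ls h}{h}=\sum_{e\text{ slow}}\theta_e\Upsilon_e,\qquad
 \Upsilon_e(x')=\Ind(e\text{ is active at }x')
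 \Big({\rm e}^{\varphi\omega_1(x',y)}\frac{h(y)}{h(x')}-1\Big).
\]
On paths that stay alive, the density of $\tilde\Pb_x$ with respect to the
original law is therefore
\[
 U_b\,\frac{h_0(X(b))}{h_0(x)}
 \exp\Big\{-\int_I(\partial_t\log h+\Upsilon)(t,X(t))\dd t\Big\}.
\]
Write $\bar\Upsilon=\int_I\Upsilon(t,X(t))\dd t$, so that
$|\bar\Upsilon|\le C|\ts|$. For every functional $F\ge0$ of the path on $I$,
\begin{equation}\label{eq:doob}
 c\,\tilde\Ex_x[F{\rm e}^{\bar\Upsilon}]
 \le\Ex_x(FU_b;\text{ alive on }I)
 \le C\,\tilde\Ex_x[F{\rm e}^{\bar\Upsilon}].
\end{equation}

\emph{Averaging.} Disregard the spectators. For fixed $z$, the fast part of
the new generator has the single closed class $\Gamma$. Its stationary law
$\mu_z$ is smooth in $(\tf/n,z)$ and positive on $\Gamma$. Let $\psi(t,x)$ be
independent of the spectators, with $|\psi|,|\partial_t\psi|\le C$. The
centred solution $\psi_1$ of the Poisson equation for that fast part, with
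right-hand side $\psi-\mu_{\varphi(t)}\psi$, satisfies
$|\psi_1|,|\partial_t\psi_1|\le C/n$. Apply Dynkin's formula to $\psi_1$. The
boundary terms, the time derivative and the slow part of the generator
contribute at most $CM/n$. The martingale has variance at most $C(n+M)/n^2$.
Thus
\begin{equation}\label{eq:avg}
 \tilde\Ex_x\Big|\int_I\big(\psi(t,X(t))-\mu_{\varphi(t)}\psi(t,\cdot)\big)\dd t\Big|
 \le CMn^{-1/2}.
\end{equation}

\emph{Slow jumps do not increase the weight.} For a type at a spectator,
$\Upsilon_e=0$. For a type at a node of $\mathcal P$ the jump destroys
regularity, so $\Upsilon_e\le0$. For a slow type at a node of the cycle we
claim that
\begin{equation}\label{eq:sign}
 \mu_z\Upsilon_e\le0\qquad(0\le z\le\varepsilon_0).
\end{equation}
This is clear if $e$ is nowhere active on $\Gamma$, so assume otherwise. If
$\ell=2$, then by Lemma~\ref{lem:ring} the jump either leads to $h=0$ or
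reverses a fast jump of some type $e'$. In the latter case \eqref{eq:eigen}
gives $\Upsilon_e=\theta_{e'}/(\theta_{e'}+\lambda)-1\le0$. If $\ell\ge3$,
consider first $z=0$. Then $h_0=1$ on $\Gamma$ and $h_0\le1$ everywhere. So
$\Upsilon_e\le0$ on $\Gamma$, with strict inequality somewhere by
Lemma~\ref{lem:ring}(b). By compactness, \eqref{eq:sign} holds once
$\varepsilon_0$ is small enough. This is our final condition on
$\varepsilon_0$.

By \eqref{eq:avg} and \eqref{eq:sign}, the positive part of $\bar\Upsilon$ has
expectation at most $CM^2n^{-1/2}$. It is also bounded by $CM$. Hence
\begin{equation}\label{eq:stable}
 \tilde\Ex_x{\rm e}^{\bar\Upsilon}\le1+{\rm e}^{CM}n^{-1/2}.
\end{equation}

\emph{The complement of $\G$.} A slow jump occurs in $[a-n^{-1/2},a]$ with
probability at most $Mn^{-1/2}$. The fast dynamics reaches $\Gamma$ or a dead
configuration in mean time at most $C/n$. So $X(a)$ is neither in $\Gamma$ nor
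dead with probability at most $CMn^{-1/2}$. Next, \eqref{eq:avg} with
$\psi=\Ind(x\notin\Gamma)$ shows that under $\tilde\Pb_x$ the expected number
of slow jumps from outside $\Gamma$ is at most $CM^2n^{-1/2}$. Combining these
facts with Lemma~\ref{lem:alive} and \eqref{eq:doob}, we get
\begin{equation}\label{eq:bad}
 \Ex_\theta({\rm e}^{H_i};\G^c)\le{\rm e}^{CM}n^{-1/2}\,{\rm e}^\Lambda
\end{equation}
for $i=1$. The same argument with $\omega_2$ in place of $\omega_1$ gives
\eqref{eq:bad} for $i=2$, since $\lambda$ and the set of alive configurations
are unchanged. (We take $\varepsilon_0$ small enough for both.)

\emph{Conclusion.} Inequality \eqref{eq:upper} follows from \eqref{eq:doob},
\eqref{eq:stable} and \eqref{eq:bad}. On $\G$ we have
$|H_1-H_2|\le2\varepsilon$ by Lemma~\ref{lem:ring}(c), and so
\[
 \big({\rm e}^{H_1/2}-{\rm e}^{H_2/2}\big)^2
 \le C{\rm e}^{H_1}\Big|\int_I\varphi'(t)\delta_2(X(t))\dd t\Big| .
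\]
Moreover $\int_I\varphi'(t)\,\mu_{\varphi(t)}\delta_2\,\dd t=0$, because
$\varphi(a)=\varphi(b)$. Thus \eqref{eq:close} follows from \eqref{eq:doob},
\eqref{eq:bad} and \eqref{eq:avg} with $\psi=\varphi'\delta_2$.

Finally let $|\ts|\le1$. With probability at least $c$, the hidden
configuration starts in $\Gamma$ at time $0$ and makes no slow jump before
time $a$. Then $X(a)\in\Gamma$, and the left inequality in \eqref{eq:doob}
gives the lower bound.
\end{proof}

\subsection{Almost invariant functions}

We use the Poincar\'e inequality for the Gamma distribution, which expresses
the spectral gap of the Laguerre operator \citep{BGL}. If the $\theta_e$ are
independent Gamma variables with arbitrary shapes and with rates at least
$\beta$, then for smooth $\chi$ with bounded derivatives
\begin{equation}\label{eq:laguerre}
 \Var\chi(\theta)\le\frac1\beta\,\Ex\sum_e\theta_e(\partial_e\chi)^2 .
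\end{equation}

\begin{proposition}\label{pr:test}
For all large $n$ there is a nonconstant function $f_n$ of $X$ such that, in
the reference model,
\[
 \Dir_w^\circ(f_n)\le Cn^{-c}\Var f_n\quad(w\in\W),\qquad
 \|f_n\|_4^2\le{\rm e}^{Cn}\Var f_n .
\]
\end{proposition}

\begin{proof}
Take $M=c_0\log n$, with $c_0$ so small that the terms ${\rm e}^{CM}n^{-1/2}$
in Proposition~\ref{pr:tilt} are at most $n^{-1/4}$. Let
$B_1=[3/4,5/4]^{3\ell}$ and $B_2=[1/2,3/2]^{3\ell}$. Fix smooth functions
$\chi_1,\chi_2$ with values in $[0,1]$ such that $\chi_1=1$ on $B_1$,
$\chi_1=0$ outside $B_2$, $\chi_2=1$ on $[0,1/2]$ and $\chi_2=0$ on
$[1,\infty)$. Put
\[
 \chi(\theta)=\chi_1(\tf/n)\chi_2(|\ts|/M),\qquad
 F_i=\chi(\theta){\rm e}^{H_i/2},\qquad f_n=\Ex(F_1|X).
\]

Let $Z_j=\Ex({\rm e}^{\Lambda(\tf)};\ \tf/n\in B_j)$. Clearly
$Z_2\ge{\rm e}^{-Cn}$. We claim that $Z_1\ge cZ_2$. In the variable $u=\tf/n$,
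the integrand is proportional to
$\exp\{n\Psi(u)\}\prod_eu_e^{\alpha_e-1}$, where
$\Psi(u)=\Lambda(u)-\beta\sum_eu_e$. For $z>0$ the function $\lambda(\cdot,z)$
is positive and homogeneous of degree one, and the set
\[
 \{u:\lambda(u,z)\ge1\}=\Big\{u:\sum_e\log(1+1/u_e)\le3z\Big\}
\]
is convex. So $\lambda(\cdot,z)$ is concave. Hence $\Psi$ is concave, symmetric
and homogeneous of degree one. Since $\lambda(\mathbf1,z)={\rm e}^{z/\ell}-1$,
equation \eqref{eq:balance} says that $\Psi(\mathbf1)=0$. Averaging over
permutations of the coordinates gives $\Psi\le0$, and therefore
\[
 \Psi\big((u+\mathbf1)/2\big)\ge\Psi(u)/2\ge\Psi(u).
\]
The map $u\mapsto(u+\mathbf1)/2$ sends $B_2$ onto $B_1$, which proves the
claim.

The lower bound in Proposition~\ref{pr:tilt} now gives $\|F_1\|_2^2\ge cZ_2$.
Apply \eqref{eq:laguerre} conditionally on $X$, and then use
\eqref{eq:upper}:
\[
 \|F_1-f_n\|_2^2
 \le\frac1\beta\,\Ex\Big[{\rm e}^{H_1}\sum_e\theta_e(\partial_e\chi)^2\Big]
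 \le CZ_2\Big(\frac1n+\Pb(|\ts|\ge M/2)\Big)\le CZ_2n^{-c}.
\]
Also $(\Ex f_n)^2\le\|F_1\|_2^2\,\Pb(\chi>0)=o(\|F_1\|_2^2)$. Consequently
$\Var f_n\ge cZ_2$.

If $w\ne1$, then $F_1$ is a function of $(\theta,X_{-w})$. If $w=1$, then
$F_2$ is such a function, and $\|F_1-F_2\|_2^2\le n^{-1/4}Z_2$ by
\eqref{eq:close}. In both cases
\begin{equation}\label{eq:exact}
 \Dir_w^\circ(f_n)\le\Ex\Var(f_n|\theta,X_{-w})\le CZ_2n^{-c}.
\end{equation}
Finally, $H_1\le\varepsilon N_1$, and on $\{\chi>0\}$ the number $N_1$ of jumps
at node $1$ is dominated by a Poisson variable with mean $Cn$. Thus
$\|f_n\|_4\le\|F_1\|_4\le{\rm e}^{Cn}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cycle}]
By Lemma~\ref{lem:ref}, the estimates of Proposition~\ref{pr:test} hold for
$\Pi$ and $\Dir$ too. So \eqref{eq:gap} fails. The spectrum of $A$ lies in
$[0,1]$, and Jensen's inequality for the spectral measure gives, in the
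stationary chain,
\[
 \operatorname{Cov}(f_n(X_0),f_n(X_m))\ge(1-Cn^{-c})^m\Var_\Pi f_n .
\]
By the inequality of \citet{Dav}, the left side is at most
$C\mix(m)^{1/2}\|f_n\|_4^2$. Hence $\mix(m)\ge\exp(-Cn-Cmn^{-c})$ for all large
$n$. Take $n=\lceil m^{1/(1+c)}\rceil$ and any $\gamma_1\in(1/(1+c),1)$.
\end{proof}

\section{Arbitrary networks}\label{sec:all}

The main practical use of geometric ergodicity is the central limit theorem.
Our last result shows that feedback does not destroy it.

\begin{theorem}\label{th:all}
For every graph, all $\alpha_e,\beta>0$, all $\kappa>1$ and all evidence of the
form described in Section~\ref{sec:model}, there is $\gamma_0>0$ such that
\[
 \mix(m)\le C\exp(-m^{\gamma_0}).
\]
If $f\in L^p(\pi)$ for some $p>2$, then for $\Pi$-almost every initial
trajectory, $m^{-1/2}\sum_{i=1}^m(f(\theta_i,X_i)-\pi f)$ converges in law to a
centred, possibly degenerate, normal distribution.
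\end{theorem}

We again work in the reference model, in which the law of $X$ given $\theta$
is $\Pb_\theta(\cdot|D)$. Suppose that $M\ge2$ and all $\theta_e\in[1/M,M]$.
Letting each node make at most one jump, we find that
\begin{equation}\label{eq:trans}
 \Pb_\theta(X(t+u)=y\,|\,X(t)=x)\ge c(u/M)^d\qquad(0<u\le1/M)
\end{equation}
for all $x,y$. Applied just before each $t_j$, this gives
$\Pb_\theta(D)\ge M^{-C}$.

\begin{lemma}\label{lem:ideal}
In the reference model, $\Var f\le C_1\Ex\Var(f|\theta)$ for some $C_1$ and all
bounded functions $f$ of $X$.
\end{lemma}

\begin{proof}
Let $K$ be the kernel that draws $\theta$ given $X$ and then a whole new $X$
given $\theta$. Its Dirichlet form is $\Ex\Var(f|\theta)$. Put
$\sigma=\max_{w\in\W}\sigma_w$, and take $\delta,\varrho$ from
Proposition~\ref{pr:drift}. If $\sigma(X)\le n$, then as in
\eqref{eq:goodtheta} all $\theta_e$ lie in $[1/n,(1+\delta)n]$ with probability
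tending to one. In that case $\Pb_\theta(\cdot|D)\le n^C\Pb_\theta$. Under
$\Pb_\theta$ the bound \eqref{eq:mart} holds for $N_e$ itself. Therefore
$K(X,\{\sigma>\varrho n\})\to0$, uniformly over $\{\sigma\le n\}$.

So the assumption of Lemma~\ref{lem:order}(a) holds with $B=\{\sigma>n_0\}$,
$p=1/2$ and $q=1/8$, for large $n_0$. On $B^c$ the counts $N_e$ are bounded.
There the density \eqref{eq:conj} is bounded below on $[1,2]^{\Ty_\W}$, which
gives a one-step minorization. Lemma~\ref{lem:order}(c) completes the proof.
\end{proof}

The next proposition is a quantitative form of the fixed-parameter theorem of
\citet{MN17}. What matters is that its constant is polynomial in $M$.

\begin{proposition}\label{pr:poly}
Let $M\ge2$ and fix $\theta\in[1/M,M]^{\Ty_\W}$. Under
$\mu=\Pb_\theta(\cdot|D)$, every bounded $f$ satisfies
\[
 \Var f\le M^C\sum_{w\in\W}\Ex\Var(f|X_{-w},T_w).
\]
\end{proposition}

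\begin{proof}
Divide each $[t_{j-1},t_j]$ into $\lceil M^{C_0}\rceil$ equal cells. The
constant $C_0$ is chosen below, and it is large enough for the cells to be
shorter than $1/M$. Let $0=s_0<\dots<s_J=\tau$ be the division points. Put
$\Delta_i=(s_{i-1},s_{i+1})$ for $0<i<J$, $\Delta_0=[0,s_1)$ and
$\Delta_J=(s_{J-1},\tau]$. Let $\F_i$ be generated by the trajectory outside
$\Delta_i$.

\emph{Reduction to short intervals.} Let $X,X'$ be independent with law $\mu$.
For $1\le i\le J$, let $Y^i$ equal $X'$ on $[0,s_{i-1}]$ and $X$ on
$[s_i,\tau]$, and fill the cell between them with a $\Pb_\theta$-bridge. Put
$Y^0=X$ and $Y^{J+1}=X'$. Each $Y^i$ lies in $D$, and $Y^i$ agrees with
$Y^{i+1}$ outside $\Delta_i$.

If $X$ and $X'$ had law $\Pb_\theta$, the density of $Y^i$ with respect to
$\Pb_\theta$ at a path $y$ would be
\[
 \frac{\Pb_\theta(X(s_i)=y(s_i))}
      {\Pb_\theta(X(s_i)=y(s_i)\,|\,X(s_{i-1})=y(s_{i-1}))}\le M^C
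\]
by \eqref{eq:trans}. Since $\Pb_\theta(D)\ge M^{-C}$, the actual law of $Y^i$
is at most $M^C\mu$. Compare both $f(Y^i)$ and $f(Y^{i+1})$ with the common
value of $\Ex(f|\F_i)$ at these two paths. This gives
\begin{equation}\label{eq:blocks}
 \Var f\le\frac{J+1}2\sum_{i=0}^J\Ex\big(f(Y^i)-f(Y^{i+1})\big)^2
 \le M^C\sum_{i=0}^J\Ex\Var(f|\F_i).
\end{equation}

\emph{One short interval.} Fix $i$ and condition on $\F_i$. Let $K$ be the
reversible kernel that chooses $w$ uniformly, adds virtual jumps in $\Delta_i$
only, and resamples $X_w$ given $(X_{-w},T_w\cap\Delta_i,\F_i)$. Given these
variables, the rest of $T_w$ is independent of $X$. So the Dirichlet form of
$K$, averaged over $\F_i$, equals
\begin{equation}\label{eq:local}
 \frac1d\sum_w\Ex\Var(f|X_{-w},T_w,\F_i)
 \le\frac1d\sum_w\Ex\Var(f|X_{-w},T_w).
\end{equation}

We apply Lemma~\ref{lem:order}, with $\sigma$ the number of hidden jumps in
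$\Delta_i$ and $B=\{\sigma>3d\}$. An increase of $\sigma$ requires a virtual
jump. This has probability at most $q=M^{C_2-C_0}$, where $C_2$ does not
depend on $C_0$. We may assume that $q\le1/2$.

Let $X\in B$, and let $w$ be a node with the largest number $N$ of jumps in
$\Delta_i$. Then $N\ge4$ and $\sigma\le dN$. At least $N-2\ge N/2$ of the gaps
between consecutive jumps of $w$ in $\Delta_i$ do not contain $s_i$, and hence
contain no observation time. One of them contains at most $2d$ jumps of other
hidden nodes. With probability at least $1/(2d)$, node $w$ is chosen and no
virtual jump is added. Then $\sigma$ decreases if the new state on that gap
equals the new state just before it.

Condition on the rest of the skeleton. The weight of each possible state on
the gap is a product of two entries of the matrices $P$, at most $2d$
intensities, and an exponential factor that lies in $[c,1]$. All these weights
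therefore lie in $[M^{-C},M^C]$. So $\sigma$ decreases with probability at
least $p=M^{-C_3}$, where $C_3$ does not depend on $C_0$. We now fix $C_0$ so
that $q\le p/4$.

On $B^c$ we repeat the construction of Proposition~\ref{pr:small} on the one
or two cells of $\Delta_i$. The configuration prescribed at $s_i$ is any fixed
one allowed by $D$, and those at $s_{i\pm1}$ are given by $\F_i$. The cells
have length at least $M^{-C}$ and the virtual jumps have intensity at least
$\eta/M$. The number of skeletons is bounded, and their nonzero weights lie in
$[M^{-C},M^C]$. Hence $K^d(X,\cdot)\ge M^{-C}\Phi$ on $B^c$ for a probability
$\Phi$.

Lemma~\ref{lem:order}(c) gives $\Var(f|\F_i)\le M^C\Dir_K(f)$. It remains to
combine this with \eqref{eq:blocks} and \eqref{eq:local}, and to note that
$J\le M^C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
Let $f$ be a function of $X$ with $0\le f\le1$. By the remark after
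\eqref{eq:conj}, there is $M_0$ such that
$\Pb(\min_e\theta_e<1/M\,|\,X)\le1/(2C_1)$ for all $X$ and $M\ge M_0$. In the
reference model we thus have
\[
 \Ex\big(\Var(f|\theta);\ \min_e\theta_e<1/M\big)
 \le\Ex\big((f-\Ex f)^2;\ \min_e\theta_e<1/M\big)\le\frac{\Var f}{2C_1}.
\]
Moreover $\Pb(\max_e\theta_e>M)\le C\exp(-\beta M/2)$. For all other $\theta$
we use Proposition~\ref{pr:poly}. Lemmas~\ref{lem:ideal} and~\ref{lem:ref} then
give the weak Poincar\'e inequality
\begin{equation}\label{eq:weak}
 \Var_\Pi f\le M^{C_4}\Dir(f)+C\exp(-\beta M/2)\qquad(M\ge M_0).
\end{equation}

Put $v_m=\Var_\Pi A^mf$. Since $0\le A\le I$, we have
$v_m-v_{m+1}\ge\Dir(A^mf)$. Applying \eqref{eq:weak} to $A^mf$ and iterating,
we obtain
\[
 v_m\le\exp(-mM^{-C_4})+C\exp(-\beta M/2).
\]
The choice $M=m^{1/(C_4+1)}$ gives $v_m^{1/2}\le C\exp(-m^{\gamma_0})$ for any
$\gamma_0<1/(C_4+1)$, uniformly in $f$. Taking for $f$ an indicator proves the
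bound on $\mix(m)$.

For a function $f$ of $(\theta,X)$ with values in $[0,1]$, we have
$\Ex(f(\theta_m,X_m)|\theta_0,X_0)=A^{m-1}\tilde f(X_0)$ for some $\tilde f$
with values in $[0,1]$. So the stationary chain of pairs has stretched
exponential strong mixing coefficients as well. The theorem of \citet{Ibr}
gives the central limit theorem for a stationary sequence in $L^p$, $p>2$, if
its strong mixing coefficients raised to the power $1-2/p$ are summable. This
proves the claim for the stationary chain.

By irreducibility and aperiodicity, $\|A^m(X,\cdot)-\Pi\|_{\rm tv}\to0$ for
$\Pi$-almost every $X$ \citep[Theorem 4]{RR04}. A fixed number of initial
terms does not affect the limit, so the claim holds for every such $X$.
\end{proof}

\begin{remark}
Stages (V) and (S) can be replaced by an exact draw of $X_w$ given
$(\theta,X_{-w})$, as in \citet{EFK}. Then $\Dir_w(f)$ is replaced by the
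larger quantity $\Ex\Var(f|\theta,X_{-w})$, so Theorems~\ref{th:acyclic}
and~\ref{th:all} remain true. Theorem~\ref{th:cycle} remains true too, because
\eqref{eq:exact} bounds this larger quantity. In particular, no tuning of the
virtual jumps can remove the obstruction.
\end{remark}

\begin{remark}
Some cases are not decided here. Theorem~\ref{th:cycle} does not cover cycles
that pass through binary nodes, cycles longer than two with
$\beta>c_*\tau_*$, or likelihoods with zeros. Theorem~\ref{th:all} applies to
them, but we do not know when they are geometrically ergodic. We also do not
claim that the exponents $\gamma_0$ and $\gamma_1$ are optimal.
\end{remark}

\end{document}
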